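# Reordering Virtual Nodes: One Layer Is Worth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual node (VN) gives a message passing neural network (MPNN) a cheap global channel. The standard architecture, MPNN + VN, runs local aggregation, pooling and broadcast in parallel. The variant MPNN + VN$_G$ of Southern et al. runs them in sequence at the same cost. We ask how many standard layers one reordered layer is worth, and show that the worst-case answer is exactly three. While $3m$ standard layers always simulate $m$ reordered ones, $3m-1$ layers of bounded width cannot approximate a GatedGCN + VN$_G$ of width 8, even with arbitrary continuous updates and infinite precision. We then show that the width needed at depth $m+k<3m$ on $n$ nodes is $n^{\Theta(1/k)}$. Finally, finite-precision Graph Transformers of the GPS type need twice the depth of MPNN + VN$_G$, or nearly linear width, whatever their global module.

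## 1 Introduction

Message passing neural networks update each node from its neighbors, so information travels one edge per layer. Two common remedies for this slow propagation are to add a virtual node joined to every node (Gilmer et al., 2017) and to add global attention, as in the Graph Transformer GPS (Rampášek et al., 2022). In their standard forms, both run the global operation alongside the local one.

**The Order of Updates.** Southern et al. (2025) proposed MPNN + VN$_G$, whose layers first aggregate locally, then pool the result, and then broadcast it. They showed that this makes the Jacobian between distant nodes depend on the sender, and on that basis placed the model between MPNN + VN and Graph Transformers. In their experiments it beat MPNN + VN and often GPS too. A layerwise Jacobian cannot tell whether the benefit of reordering accumulates with depth, or whether one extra layer or a wider state would erase it. We settle this question.

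**Contributions.**

- In Section 3 we prove that $m$ layers of MPNN + VN$_G$ are worth exactly $3m$ layers of MPNN + VN. The lower bound holds on trees, at constant error, and assumes only continuity.
- In Section 4 we show that depth $m+k$ costs width $n^{\Theta(1/k)}$ for $1\le k<2m$. In particular, a small power of $n$ in width turns the threefold slowdown into an additive one.
- In Section 5 we prove that GPS needs $2m$ layers. We also show that both factors depend on the message function: for GCN messages, three drops to two and two drops to one.

## 2 Preliminaries and Related Work

**MPNNs With Virtual Nodes.** Let $G$ be a connected graph with $n$ nodes, neighborhoods $\mathcal N_i$ and maximum degree $\Delta$. Layer $\ell$ of an MPNN + VN computes the states at *time* $\ell$ by

$$
\begin{aligned}
h_{\mathsf{vn}}^{(\ell)}&=\mathsf{up}_{\mathsf{vn}}\Big(h_{\mathsf{vn}}^{(\ell-1)},\sum_{j}\phi\big(h_{\mathsf{vn}}^{(\ell-1)},h_j^{(\ell-1)}\big)\Big),\\
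h_i^{(\ell)}&=\mathsf{up}\Big(h_i^{(\ell-1)},\sum_{j\in\mathcal N_i}\psi\big(h_i^{(\ell-1)},h_j^{(\ell-1)}\big),h_{\mathsf{vn}}^{(\ell-1)}\Big).
\end{aligned}\tag{1}
$$

A layer of MPNN + VN$_G$, with VN state $g$, computes

$$
\begin{aligned}
u_i^{(\ell)}&=\mathsf{up}\Big(h_i^{(\ell-1)},\sum_{j\in\mathcal N_i}\psi\big(h_i^{(\ell-1)},h_j^{(\ell-1)}\big)\Big),\\
g^{(\ell)}&=\mathsf{up}_{\mathsf{vn}}\Big(g^{(\ell-1)},\sum_j\phi\big(g^{(\ell-1)},u_j^{(\ell)}\big)\Big),\qquad
h_i^{(\ell)}=\widetilde{\mathsf{up}}\big(u_i^{(\ell)},g^{(\ell)}\big).
\end{aligned}\tag{2}
$$

The VN starts at zero. Each node encodes its input into $h_i^{(0)}$ and decodes its output from its last state. All maps are arbitrary continuous functions, and may depend on the layer, the graph and the nodes involved. This allows mean aggregation, node identifiers and any positional encoding. The *width* is the largest dimension of a state or message. The *error* of a simulation is the largest difference in an output coordinate, over all nodes and a compact set of inputs.

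Our main hard instances use the GatedGCN + VN$_G$ equations of Southern et al., with $\sigma=\mathrm{ReLU}$:

$$
u_i=\sigma\Big(\mathbf\Omega h_i+\sum_{j\in\mathcal N_i}\mathrm{sigmoid}(\mathbf W_2h_i+\mathbf W_3h_j)\odot\mathbf W_1h_j\Big),\qquad h_i'=u_i+\frac1n\sum_j\mathbf Qu_j.\tag{3}
$$

GCN + VN$_G$ has the message $a_{ij}\mathbf Wh_j$ instead, where $a_{ij}$ is the normalized adjacency. The output of each hard instance is one channel, rescaled and clipped to $[0,1]$, so error $1/2$ is trivial.

**Related Work.** Cai et al. (2023) approximate attention with MPNN + VN. Yin & Zhong (2023) give empirical evidence for interleaving local and global modules. Rosenbluth et al. (2024) prove that GPS and a sequential VN model are incomparable when one network must serve graphs of all sizes. Their obstruction for GPS is an unbounded target, whereas we fix the size, bound the target and count layers.

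Communication arguments for GNNs were developed by Loukas (2020), and Marcoccia (2026) gives a finite-precision capacity bound for global memories. Our adversaries follow the pattern of the pointer-chasing argument of Nisan & Wigderson (1993); Sanford et al. (2024) use pointer chasing against sequence models. These arguments count bits. For real-valued states, Wagstaff et al. (2022) bound the width of a single pooling step using the Borsuk–Ulam theorem. Our upper bound is inspired by Krieg et al. (2024), who recover a vector from logarithmically many continuous measurements. Their measurements are *chosen* discontinuously, which a network cannot do. We know of no earlier depth separation between (1) and (2).

## 3 MPNN + VN and the Cost of Reordering

We begin with the direct simulations. All proofs are in the appendix.

**Proposition 3.1.** *An MPNN + VN of depth $m$ and width $d$ is computed exactly by an MPNN + VN$_G$ of depth $m$ and width $2d$. An MPNN + VN$_G$ of depth $m$ and width $d$ is computed exactly by an MPNN + VN of depth $3m$ and width $d$, and by one of depth $2m+1$ and width $(\Delta+1)d$.*

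Every heterogeneous Jacobian of MPNN + VN$_G$ is therefore the Jacobian of a deeper MPNN + VN. This is consistent with Southern et al., whose homogeneity result concerns two consecutive layers with linear pooling.

The threefold simulation looks wasteful, since each layer uses only one of its three communication steps. Our first main result is that not even one layer can be saved.

**Theorem 3.2.** *For all $m,w\ge1$ there is a tree with at most $4m(w+1)^{36m+3}$ nodes, and a GatedGCN + VN$_G$ of depth $m$ and width 8 on it, such that every MPNN + VN of width $w$ and depth less than $3m$ has error at least $1/3$.*

Much smaller trees suffice at finite precision. A network has *precision* $p$ if every partial sum of messages has its coordinates in a fixed set of $2^p$ numbers. Fixed-point messages with $b$ bits give $p=b+O(\log n)$.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all $m\ge1$ and $\Delta\ge17$ there is a tree with $O(m\Delta^2)$ nodes and degrees at most $\Delta$, a finite set of integer inputs, and a GatedGCN + VN$_G$ of depth $m$ and width 8, such that every MPNN + VN of depth less than $3m$, width $w$, precision $p$ and error below $1/3$ satisfies*
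$$wp\ge c\Delta/m.$$

The linear dependence on $\Delta$ matches the last simulation in Proposition 3.1. Both theorems also apply to graph-level tasks. All nodes of the hard network have the same output, and a simulator with a pooled readout of width $w$ still needs $3m-2$ layers.

## 4 Trading Depth for Width

In Theorem 3.2 the width grows only like $n^{1/O(m)}$. We now show that this is the true behavior. Fix $m\ge1$ and $d\ge8$. Let $W(n,T)$ be the least $w\ge1$ such that every MPNN + VN$_G$ of depth $m$ and width $d$ on $n$ nodes, with inputs in $[0,1]^{n\times d}$ and outputs in $\mathbb R^{n\times d}$, is approximated to arbitrarily small error by MPNN + VN of depth $T$ and width $w$. Thus $W(n,3m)\le d$.

**Theorem 4.1.** *There are $c,C>0$, depending only on $m$ and $d$, such that for all $1\le k<2m$,*
$$c\,n^{1/(93k)}\le W(n,m+k)\le C\,n^{9/k}.$$

The idea of the upper bound is as follows. Suppose the VN found a shifted grid whose walls avoid all input coordinates. One real number could then carry the entire rounded input. Such a grid can be found in $r$ rounds of $O(n^{1/r})$-ary search, but a continuous network cannot break the ties that arise.

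We therefore give each possible history of the simulated VN its own threshold for the search. Only a few histories can face a tie at once, so the nodes can simulate all of these without waiting for the VN. If the true history is among them, the simulation advances at full speed. Otherwise the search advances.

This construction needs high precision, and Theorem 3.3 shows that it must.

## 5 Comparing MPNN + VN$_G$ and Graph Transformers

A GPS layer has the form

$$
h_i^{(\ell)}=f\Big(h_i^{(\ell-1)},\sum_{j\in\mathcal N_i}\psi\big(h_i^{(\ell-1)},h_j^{(\ell-1)}\big),\mathsf{glob}_i\big(h_1^{(\ell-1)},\dots,h_n^{(\ell-1)}\big)\Big),\tag{4}
$$

where $\mathsf{glob}$ is attention. We allow it to be *any* function of all node states. In the next theorem the graph is the input, so the maps and encodings may depend on node names but not on the edge set.

**Theorem 5.1.** *An MPNN + VN$_G$ of depth $m$ and width $d$ is computed exactly by a network (4) of depth $2m$ and width $3d$ with uniform attention. Conversely, for every $m$ and infinitely many $n$, there is a GatedGCN + VN$_G$ of depth $m$ and width 6, and a family of connected $n$-node graphs with fixed node features, on which every network (4) of depth less than $2m$, width $w$, precision $p$ and error below $1/3$ satisfies*
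$$wp=\Omega\big(n/(m\log n)^2\big).$$

Thus a mean taken after the local step can do what no global module running beside it can. In terms of depth, MPNN + VN$_G$ is not dominated by GPS.

**The Role of the Message Function.** Southern et al. left the comparison of message passing mechanisms in VN$_G$ to future work. Linear messages commute with an additive broadcast, and this lowers both factors.

**Proposition 5.2.** *Given the coefficients $a_{ij}$, a GCN + VN$_G$ of depth $m$ and width $d$ is computed exactly at width $O(d)$ by $m+1$ layers of (4), and by $2m+1$ layers of (1). Conversely, for all $m,w$ there is a GCN + VN$_G$ of depth $m$ and width 7 on a path such that every MPNN + VN of width $w$ and depth less than $2m$, with $\phi$ independent of $h_{\mathsf{vn}}$, has error at least $1/3$.*

The condition on $\phi$ holds for the GCN + VN and GatedGCN + VN baselines of Southern et al. Their ablation points in the same direction as our results. Reordering helps GatedGCN more than GCN on four of five datasets, with relative changes of $+8.25\%$ and $-0.29\%$ on CIFAR10. Worst-case bounds do not establish the cause of these differences.

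## 6 Conclusion

Reordering the three operations of a VN layer costs nothing, and its benefit can accumulate over every layer. In the worst case it is worth a factor of three in depth against MPNN + VN and a factor of two against GPS. Reducing the depth of MPNN + VN to $m+k<3m$ takes width $n^{\Theta(1/k)}$.

**Limitations and Future Work.** Our results concern representation, and we report no experiments. The factor three requires degrees that are large relative to the width, as Proposition 3.1 shows. The upper bound in Theorem 4.1 uses node identifiers on a fixed graph, and we have not determined the constant in the exponent. Theorem 5.1 assumes finite precision and excludes positional encodings computed from the edges.

## A Outline of the Appendix

Appendix B builds the hard network, reduces the lower bounds to a game, and wins that game first by topology and then by counting. Appendix C proves the depth–width tradeoff. Appendix D treats GPS and GCN.

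## B Proofs of Results in Section 3

*Proof of Proposition 3.1.* For the first claim, let $u_i$ hold the old node state and its sum of messages, and let $g$ hold the old and new VN states. Then $\widetilde{\mathsf{up}}$ has every argument of (1).

For depth $3m$, spend one layer on each of the three equations in (2).

For depth $2m+1$, suppose the nodes hold $u^{(t)}$ at time $2t-1$. In layer $2t$, the VN computes $g^{(t)}$ while each node copies its neighbors' $u_j^{(t)}$ into separate slots. In layer $2t+1$, each node receives $g^{(t)}$, evaluates $h^{(t)}$ on its closed neighborhood, and computes $u_i^{(t+1)}$ if $t<m$. ∎

### B.1 The Hard Network

Fix $M\ge1$ and $N\ge5$, and let $\mathcal J=\{N+1,\dots,2N\}$. There are $m$ *gadgets*. Gadget $t$ stores three tables $x,y,z\in[0,2N]^{[M]\times\mathcal J}$, which define

$$F_t(j)=\sum_{a=1}^M\sigma(x_{aj}-y_{aj}-z_{aj}).$$

The gadget has one *hub* for each row $a$. Attached to that hub are $3N$ *data leaves*, one for each table and column. All $mM$ hubs lie on a path, the *spine*, with a *spacer* node between consecutive hubs. The spine begins with two more spacers, the first of which is the *observer*. This tree has maximum degree at most $3N+2$ and at most $4mMN$ nodes.

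Call an input *legal* if it has an initial pointer $j_0\in\mathcal J$ and each $j_t=F_t(j_{t-1})$ lies in $\mathcal J$.

**Lemma B.1.** *A network (3) of depth $m$ and width 8 computes $j_m$ at every node, within $1/4$, on all legal inputs.*

*Proof.* The channels are $1,s,s^2,\mathsf{col},\mathsf{plus},\mathsf{minus},\mathsf{ptr},\mathsf{res}$. Hubs of gadget $t$ have $s=t$. A data leaf in row $a$ and column $j$ has $\mathsf{col}=j$. According to its table, its pair $(\mathsf{plus},\mathsf{minus})$ is

$$(x_{aj},x_{a,j-1}),\qquad(y_{a,j-1},y_{aj})\qquad\text{or}\qquad(z_{a,j-1},z_{aj}),$$

where column $N$ is read as zero. Every node starts with $\mathsf{ptr}=j_0$. All unspecified values are zero.

The first six channels are nonnegative, and every layer copies them. The local step of layer $t$ sets $\mathsf{ptr}$ to zero and $\mathsf{res}_i$ to

$$\sigma\Big(-6N^2(s_i-t)^2+\sum_{i'\in\mathcal N_i}\mathrm{sigmoid}\big(\beta(\mathsf{ptr}_{i'}-\mathsf{col}_{i'}+\tfrac12)\big)(\mathsf{plus}_{i'}-\mathsf{minus}_{i'})\Big).$$

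The first term is linear in the channels $1,s,s^2$. The sum is at most $6N^2$, so the result is zero except at hubs of gadget $t$. The matrix $\mathbf Q$ writes $\sum_i\mathsf{res}_i$ into $\mathsf{ptr}$.

If $|\mathsf{ptr}-j_{t-1}|\le1/4$, each gate is within $e^{-\beta/4}$ of the indicator of $\mathsf{col}\le j_{t-1}$. With exact indicators, the sum at hub $a$ telescopes to $x_{aj}-y_{aj}-z_{aj}$ for $j=j_{t-1}$. The new pointer is therefore within $6MN^2e^{-\beta/4}$ of $j_t$. Take $\beta=4\log(24MN^2)$. ∎

The output is $(\mathsf{ptr}-N)/N$, clipped to $[0,1]$.

### B.2 Reduction to a Game

In the game for one gadget, an adversary maintains nonempty compact sets $S_x,S_y,S_z$ of possible tables, and may shrink them at any time. A *query of size* $K$ consists of three continuous maps into $\mathbb R^K$, one on each set. The adversary answers by shrinking each set so that its map is constant. The game has four phases.

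1. The adversary answers at most $3m$ successive *large* queries, of size $(M+1)w$.
2. It names a column $j\in\mathcal J$.
3. It answers two successive *small* queries, of size $w$.
4. Given any $v\in\mathcal J$, it must choose remaining tables with $F(j)=v$.

**Lemma B.2.** *If the adversary has a winning strategy, every MPNN + VN of width $w$ and depth less than $3m$ has error at least $1/3$. For networks of precision $p$, it suffices to win against queries whose coordinates take at most $2^p$ values.*

*Proof.* Pad the network to depth $3m-1$, and play one game for each gadget. Call a quantity *settled* if it is constant over all inputs still allowed.

For gadget $t$ and layer $\ell$, let $H_t^\ell\in\mathbb R^{Mw}$ list the sums of messages from the data leaves to each hub. Let $U_t^\ell\in\mathbb R^w$ be the sum of their messages to the VN, with $U_t^0=0$. Each of these splits into three contributions, one per table.

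A data leaf sees only its own input, its hub and the VN. The three contributions therefore form a valid query under the following conditions:

- for $U_t^\ell$, the VN is settled through time $\ell-1$ and the gadget's hubs through time $\ell-2$;
- for $H_t^{\ell+1}$, the VN is settled through time $\ell-1$ and the gadget's hubs through time $\ell$.

Gadget 1 names its column at once, and we take this column as $j_0$. For $\ell=0,\dots,3m-2$, round $\ell$ consists of the following steps.

- **(a)** Each gadget $t$ with $\ell\le3t-4$ answers the large query $(U_t^\ell,H_t^{\ell+1})$.
- **(b)** If $\ell\in\{3t-3,3t-2\}$, gadget $t$ answers the small query $U_t^\ell$.
- **(c)** If $\ell=3t-1$, gadget $t+1$ has just answered its last large query, and names a column $j_t$. Gadget $t$ then fixes its tables so that $F_t(j_{t-1})=j_t$.

We claim that at the start of round $\ell$ the VN is settled through time $\ell-1$. Assume this for $\ell$. For every gadget $t$ not yet fixed, we have $\ell\le3t-1$, and $H_t^\tau$ is settled for $\tau\le\min(\ell,3t-3)$. Induction on time then shows that the spine and the fixed gadgets are settled through time $\ell-1$. The only possible exception is the hubs of gadget $t$ at time $\ell-1$, when $\ell=3t-1$.

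The hubs of the gadgets in (a) are also settled at time $\ell$, because their sums $H^\ell$ are settled and their other neighbors are spacers. Hence all queries of the round are valid. Step (c) removes the exception. After the round, every contribution to the VN in layer $\ell$ is settled, which proves the claim for $\ell+1$.

After the last round, the same reasoning shows that the VN and all spacers are settled through time $3m-2$. So the observer is settled at time $3m-1$. Yet gadget $m$ can still produce either $j_m=N+1$ or $j_m=2N$. The two target outputs differ by at least $1-3/(2N)>2/3$. ∎

A pooled readout after at most $3m-3$ layers is a VN update at time at most $3m-2$, so it is settled too. This proves the graph-level statement in Section 3.

### B.3 Winning Against Continuous Queries

Let $S\subseteq[0,2N]^I$ be compact and let $J\subseteq I$. A continuous map $\zeta:S\to\mathbb R^J$ is *outward* if, for every $e\in J$, we have $\zeta_e(x)<0$ when $x_e=0$ and $\zeta_e(x)>0$ when $x_e=2N$. Call $S$ *essential over* $J$ if every outward map has a zero. We use three facts.

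- The whole cube is essential over $I$. This is the Poincaré–Miranda theorem.
- A set essential over $J$ is essential over each subset of $J$, since we may append the coordinates $x_e-N$ to an outward map.
- A set essential over $J$ projects onto $[0,2N]^J$. For an interior point $c$, use $\zeta_e=x_e-c_e$. Compactness gives the boundary.

The next lemma adapts a classical covering argument from dimension theory (cf. Hurewicz & Wallman, 1941).

**Lemma B.3.** *Let $S$ be essential over $J_0\sqcup\dots\sqcup J_K$, and let $f:S\to\mathbb R^K$ be continuous. Then some fiber of $f$ is essential over some $J_i$.*

*Proof.* Suppose not. For every $c\in f(S)$ and every $i$, take a zero-free outward map $f^{-1}(c)\to\mathbb R^{J_i}$ and extend it to $S$ by Tietze's theorem. The set where the extension vanishes or violates a sign condition is compact and misses the fiber. So there is a ball around $c$ on whose preimage all $K+1$ extensions are outward and zero-free. Let $\delta$ be a Lebesgue number for this cover of $f(S)$.

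Cover $\mathbb R^K$ by $K+1$ locally finite families, each consisting of disjoint closed cubes of diameter less than $\delta$. To obtain family $i$, shift a fine cubical grid by $i/(K+1)$ of its side in every coordinate and shrink its cubes slightly. Each coordinate of a point excludes at most one family.

Let $A_i$ be the preimage of the union of family $i$. It is a finite disjoint union of compact sets, each carrying a zero-free outward map into $\mathbb R^{J_i}$. Extend the combined map to a continuous $\tilde\zeta^i$ on $S$. Choose a continuous $\chi:S\to[0,1]$ that equals 1 on $A_i$ and 0 wherever $\tilde\zeta^i$ violates a sign condition. Then

$$\zeta^i=\chi\,\tilde\zeta^i+(1-\chi)(x_e-N)_{e\in J_i}$$

is outward on $S$ and has no zero on $A_i$. The sets $A_i$ cover $S$, so $(\zeta^0,\dots,\zeta^K)$ is outward and zero-free, a contradiction. ∎

The lemma also applies to partitions with more parts, by padding $f$ with zeros.

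*Proof of Theorem 3.2.* Take $q=w+1$, $M=q^3$ and $N=q^{36m}$. The adversary keeps all three sets essential over $[M]\times L$, where $L$ is a set of live columns, initially $\mathcal J$.

A large query has size less than $q^4$. Apply Lemma B.3 to the three sets in turn, each time dividing $L$ into $q^4$ equal parts and keeping one. A query divides $|L|$ by $q^{12}$, so a column $j$ survives the first phase. The adversary names it.

For the first small query, apply the lemma to $S_x$ and then to $S_y$, each time dividing the live rows into $q$ equal parts. Both sets remain essential over $B\times\{j\}$ for a set $B$ of $q$ rows. Shrink $S_z$ to a single table whose column $j$ is 0 on $B$ and $2N$ elsewhere.

For the second small query, apply the lemma to $S_x$, leaving it essential over one entry $(a,j)$ with $a\in B$. Shrink $S_y$ to a single table whose column $j$ is 0 in row $a$ and $2N$ on $B\setminus\{a\}$.

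Now $F(j)=x_{aj}$, and this entry still takes every value in $[0,2N]$. The adversary wins, and Lemma B.2 applies. ∎

### B.4 Winning at Finite Precision

We use the following case of the theorem of Frankl & Rödl (1987). There is $c_0>0$ such that, if $\mathcal F,\mathcal G\subseteq2^{[M]}$ satisfy $|\mathcal F||\mathcal G|>4^M2^{-c_0M}$, then every integer in $[M/8,M/4]$ equals $|A\cap B|$ for some $A\in\mathcal F$ and $B\in\mathcal G$.

*Proof of Theorem 3.3.* Let $N=\lfloor(\Delta-2)/3\rfloor$ and $M=8N$. Restrict $x$ and $y$ to binary tables, and set $z=0$. The adversary always keeps a largest fiber. Large queries have size at most $2Mw$, so after the first phase

$$|S_x||S_y|\ge4^{MN}2^{-12mMwp}.$$

A set of tables is no larger than the product of its column projections. Hence, for some column $j$, the sizes of the two projections have product at least $4^M2^{-96mwp}$. The adversary names $j$ and keeps one table for each pattern in that column.

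The two small queries cost a further factor of at most $2^{4wp}$. The value $F(j)$ is the size of the intersection of $\{a:x_{aj}=1\}$ and $\{a:y_{aj}=0\}$. If $100mwp<8c_0N$, it therefore still takes every value in $\mathcal J\subseteq[M/8,M/4]$, and Lemma B.2 applies. ∎

## C Proofs of Results in Section 4

### C.1 The Lower Bound

Suppose first that $k\le2m-3$. Put $r=\lceil(k+3)/2\rceil$, so that $2\le r\le m$ and $T=m+k\le m+2r-3$. Use $r$ gadgets, with $M=q^3$ and $N=q^{36r}$, where $q\ge3m$. We show that width $w<q$ does not suffice.

Attach a path of $m-r$ further spacers to each hub $a$ of gadget $r$. Call its far end $e_a$, which is the hub itself if $r=m$. The first $r$ layers of the target are those of Lemma B.1. Each remaining layer sums $\mathsf{res}$ over neighbors, using constant gates. Hub $a$ is the only hub within distance $m-r$ of $e_a$. So $e_a$ ends within $1/4$ of $\sigma(x_{aj}-y_{aj}-z_{aj})$, where $j=j_{r-1}$ and the tables are those of gadget $r$. The output is $\mathsf{res}/(2N)$, clipped to $[0,1]$.

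Play rounds $0,\dots,3r-4$ of Lemma B.2 with the strategy of Section B.3. The first $r-1$ gadgets are then fixed, and the three sets of gadget $r$ are essential over column $j$. The VN is settled through time $3r-4$, and $H_r^\tau$ is settled for $\tau\le3r-3$. Hence all nodes other than data leaves are settled through time $3r-3$.

No data leaf is within distance $m-r$ of $e_a$, and $T\le(3r-3)+(m-r)$. The simulator's output at every $e_a$ is therefore determined by the history of the VN.

Fix $y$ and $z$ with column $j$ equal to zero. That history is now a continuous map $S_x\to\mathbb R^{wT}$, and $wT<M$. By Lemma B.3, it has a fiber on which some $x_{aj}$ takes both values 0 and $2N$. The error at $e_a$ is then at least $1/3$.

For $k\ge2m-2$, use Theorem 3.2 and put $r=m$. In both cases the tree has at most $4mq^{36r+3}$ nodes, and we can pad it by extending the spine. The node encoders rescale the inputs from $[0,1]$. Thus, for large $n$,

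$$W(n,m+k)\ge\big\lfloor(n/4m)^{1/(36r+3)}\big\rfloor,\qquad36r+3\le18k+75\le93k.$$

Small $n$ are covered by decreasing $c$. ∎

### C.2 Sparse States

Let $\mathcal X=[0,1]^{n\times d}$. A *register* is a pair $(O,f)$ with $O\subseteq\mathcal X$ relatively open and $f:\mathcal X\to\mathbb R$ continuous. Its content at $X$ is $f(X)$ if $X\in O$, and blank otherwise.

A *protocol* communicates as in (1), but its states and messages are finite lists of registers. Each node starts with its input, and the VN starts with an empty list. The contents of each new list must be determined by the contents of the arguments allowed in (1). Messages are added register by register. We require that all messages entering one sum in layer $\ell$ use the same open sets, and that membership in these sets is determined by the contents of the VN at time $\max(\ell-2,0)$.

**Lemma C.1.** *If no list ever has more than $s$ nonblank registers, there is an MPNN + VN of the same depth and width $8s$ whose states determine the contents of the corresponding lists.*

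*Proof.* Let $\omega$ be a continuous map from $\mathcal X$ to a Euclidean space. By compactness and Tietze's theorem, every continuous function on $\mathcal X$ that is determined by $\omega$ is a continuous function of $\omega$.

Suppose $\omega$ determines the content of $(O,f)$. Put

$$\alpha(X)=\operatorname{dist}\big(\omega(X),\omega(\mathcal X\setminus O)\big),\tag{5}$$

with $\alpha=1$ if $O=\mathcal X$. This is positive exactly on $O$. The pair $(\alpha,\alpha f)$ is a continuous function of $\omega$, vanishes off $O$, and determines the content.

Encode a list by stacking these pairs and multiplying by a Vandermonde matrix with $4s$ rows. Any $4s$ of its columns are independent, so this linear map is injective on vectors with at most $2s$ nonzero entries.

Now proceed layer by layer. Each node stores its encoded list and a copy of the last VN state it received. For messages, compute the weights (5) from that copy, so that all senders use the same weights. A sum of $D$ messages then encodes the pairs $(D\alpha,\alpha\sum f)$, and determines the contents of the sum. For a state update, take $\omega$ to be the tuple of its arguments. ∎

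### C.3 The Upper Bound

We prove that $W(n,m+4r+2)=O(n^{1/r})$ for each $r\ge1$, with a constant depending on $m,d,r$. For $k\ge6$, take $r=\lfloor(k-2)/4\rfloor\ge k/9$ to obtain the theorem. For $k\le5$, the VN can collect and broadcast the whole input in two layers of width $nd$.

**Rounded histories.** Fix $\eta>0$. A *word* is a sequence $\gamma=(c_1,\dots,c_t)$ of at most $m$ points of $\eta\mathbb Z^d$. Let $h[\gamma]$ be the node states after $t$ layers of (2), with the VN states replaced by $c_1,\dots,c_t$. For $t<m$, let $u[\gamma]$ and $g[\gamma]$ be the quantities computed in the next layer. All are continuous on $\mathcal X$.

A word is *valid* at $X$ if $\|c_\ell-g[c_1,\dots,c_{\ell-1}]\|_\infty<\eta$ for every $\ell\le t$. By compactness, the set $\Gamma$ of words valid at some input is finite. By uniform continuity and induction over the layers, the outputs decoded from valid words of length $m$ converge uniformly to the true output as $\eta\to0$.

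**Shifted grids.** Let $q=2\lceil(2nd)^{1/r}\rceil$. Index $q^r$ disjoint translates of $\eta\mathbb Z$ by the strings $v\in[q]^r$. Choose continuous functions $b_v:[0,1]\to[0,1]$ with disjoint supports, such that $b_v=1$ near the points of grid $v$. Define the *load* $\lambda_v=\sum_e b_v(X_e)$, where $e$ runs over the $nd$ input coordinates. For shorter strings put $\lambda_v=\sum_{a\in[q]}\lambda_{va}$. Set

$$B_j=2nd(2/q)^j,\qquad\rho_{va}=q\lambda_{va}/B_{|v|}.$$

Then $\lambda_\emptyset<B_0$ and $B_r\le1$. If $|v|<r$ and $\lambda_v<B_{|v|}$, some $\rho_{va}$ is less than 1.

Suppose $|v|=r$ and $\lambda_v<1$. Let $\chi_v$ be a continuous function that gives the index of the grid cell containing $x$ whenever $b_v(x)<1$. For a large integer $D$, the single number $\sum_eD^e\chi_v(X_e)$ locates every input coordinate within $\eta$. We call it the *code*. Loads and codes are sums of node contributions.

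**The search.** Choose distinct thresholds $\theta_\gamma\in(1,2)$ for $\gamma\in\Gamma$, with pairwise disjoint open intervals around them. Call $\gamma$ *tied at* $v$ if its interval contains some $\rho_{va}$. At any input, at most $q$ words are tied at $v$.

A pair $(\gamma,v)$ is *terminal* if $|\gamma|=m$ or $|v|=r$. The pair $(\emptyset,\emptyset)$ is *active*, and an active nonterminal pair $(\gamma,v)$ activates:

- **(A)** every $(\gamma c,v)$ with $\|c-g[\gamma]\|_\infty<\eta$, provided that $\gamma$ is tied at $v$;
- **(B)** the pair $(\gamma,va)$, provided that $\rho_{va}<\theta_\gamma$ and $\rho_{vb}>\theta_\gamma$ for all $b<a$.

These are open conditions. By induction, every active pair has $\gamma$ valid and $\lambda_v<B_{|v|}$. If $\gamma$ is tied, (A) applies. Otherwise no $\rho_{va}$ equals $\theta_\gamma$ and some $\rho_{va}$ is below it, so (B) applies. Each active nonterminal pair thus has between 1 and $2^d+1$ successors. Consequently some terminal pair is active, and at most $(2^d+2)^{m+r}$ pairs are active in total.

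**The schedule.** An *entry* is the initial pair or a pair activated by (B). For an entry $(\gamma,v)$, put $\tau=|\gamma|+4|v|$. We maintain that the VN knows the entry at time $\tau$, and that at time $\tau+1$ each node knows it and can evaluate $h_i[\gamma]$. All registers are kept once computed. A nonterminal entry is processed as follows.

1. The loads $\lambda_{va}$ are pooled in layer $\tau+2$ and broadcast in layer $\tau+3$.
2. Consider each extension $\gamma'\in\Gamma$ of $\gamma$ of length $|\gamma|+e<m$, where $e\ge0$, such that all prefixes from $\gamma$ to $\gamma'$ inclusive are tied at $v$. The nodes compute $u[\gamma']$ in layer $\tau+4+e$. They can evaluate $h[\gamma']$ by the invariant if $e=0$, and from the preceding layer otherwise.
3. The VN obtains $g[\gamma']$ in layer $\tau+5+e$.

By time $\tau+4+e$, the VN knows all pairs reached from this entry by $e$ steps of type (A), and their successors of type (B). This is exactly the time required for those new entries. The nodes already hold what they need to evaluate the corresponding states, so the invariant is maintained.

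An active terminal pair with $|\gamma|=m$ is known to the nodes by time $m+4r+1$. Its *answer* is the output decoded from $h[\gamma]$. An active terminal pair with $|v|=r$ is an entry with $\tau\le m+4r-1$. Its code is pooled and broadcast by time $\tau+3\le m+4r+2$. Its answer is the target's output at a fixed point of the box specified by the code, extended to a continuous function of the code by interpolation. Both kinds of answer have error tending uniformly to zero with $\eta$.

Each message is conditional only on an entry and on ties that the VN knew at least two layers earlier. Each entry fills $O(q)$ registers, because at most $q$ words are tied. The number of entries is bounded independently of $n$ and $\eta$. Lemma C.1 therefore gives a network of width $O(q)=O(n^{1/r})$.

Finally, each node averages the answers of the active terminal pairs, using the weights (5) computed from its last state. The total weight is positive, so this is continuous, and averaging preserves the error bound. ∎

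## D Proofs of Results in Section 5

*Proof of Theorem 5.1.* For the simulation, each node keeps a copy of $g$. Odd layers compute $u_i$ and $\phi(g,u_i)$. Even layers average the latter and update $g$ and $h_i$.

For the lower bound, take an even $b\ge4$, and put $A=2^{b/2}$ and $R=A^2$. The graph encodes maps $\pi_1,\dots,\pi_m$ from $\{0,\dots,R-1\}$ to itself. Block $t$ has left nodes $a\in\{0,\dots,A-1\}$ and right nodes $(c,e)$ with $0\le c<A$ and $0\le e<b$. Join $a$ to $(c,e)$ when bit $e$ of $\pi_t(aA+c)$ is 1. One more node, the *apex*, is joined to all the others. Thus $n=mA(b+1)+1$. Let $j_0=0$ and $j_t=\pi_t(j_{t-1})$.

Use channels $1,\mathsf{addr},\mathsf{val},\mathsf{ptr},\mathsf{res}^+,\mathsf{res}^-$, with the last three initially zero. The pair $(\mathsf{addr},\mathsf{val})$ is $((t-1)R+aA,0)$ at a left node of block $t$, $(c,2^e)$ at a right node, and $(mR,0)$ at the apex. Layer $t$ computes

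$$\mathsf{res}_i^\pm=\sum_{i'\in\mathcal N_i}\mathrm{sigmoid}\Big(\beta\big((t-1)R+\mathsf{ptr}_{i'}-\mathsf{addr}_i-\mathsf{addr}_{i'}\pm\tfrac12\big)\Big)\mathsf{val}_{i'}$$

and replaces $\mathsf{ptr}$ by $\sum_i(\mathsf{res}_i^+-\mathsf{res}_i^-)$. The difference of the gates selects the edges encoding $\pi_t(j_{t-1})$. As in Lemma B.1, a large $\beta$ keeps $\mathsf{ptr}$ within $1/4$ of $j_t$. The output is $\mathsf{ptr}/R$, clipped to $[0,1]$.

Suppose a simulator of depth $2m-1$ satisfies $2mA(b+1)wp<R/5$. We maintain a set $S_t$ of possibilities for each $\pi_t$. Call an address *rich* for $S_t$ if it has more than $3R/4$ possible images. If $S_t$ has density above $2^{-R/5}$, more than half of the addresses are rich, because $(3/4)^{R/2}<2^{-R/5}$.

At stage $t$, we maintain that $\pi_1,\dots,\pi_{t-1}$ are fixed, $j_{t-1}$ is rich for $S_t$, and all states are settled through time $2t-2$. This holds for $t=1$.

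If $t<m$, consider each later block. Its local sums in layer $2t-1$ depend only on its own map, so we settle them by keeping a largest fiber. Its nodes and the apex are now settled at time $2t-1$, since the global module reads time $2t-2$. Its local sums in layer $2t$ therefore also depend only on its own map, and we settle them in the same way.

Over all stages, these restrictions leave density at least $2^{-2mA(b+1)wp}>2^{-R/5}$. Hence some possible value of $\pi_t(j_{t-1})$ is rich for $S_{t+1}$. Fix $\pi_t$ accordingly. All states are then settled through time $2t$.

At stage $m$, the apex is settled at time $2m-1$, while $j_m$ has two possible values at least $3R/4$ apart. The error is at least $3/8-1/(4R)>1/3$. Thus error below $1/3$ requires

$$wp\ge\frac{A}{10m(b+1)}=\Omega\big(n/(m\log n)^2\big).\qquad∎$$

*Proof of Proposition 5.2.* Write $h_j=u_j+g$, where $g=\frac1n\sum_j\mathbf Qu_j$. Then

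$$\sum_{j\in\mathcal N_i}a_{ij}\mathbf Wh_j=\mathbf W\sum_{j\in\mathcal N_i}a_{ij}u_j+\Big(\sum_{j\in\mathcal N_i}a_{ij}\Big)\mathbf Wg.$$

The local sums on the right do not involve $g$. The next $u$ therefore takes one layer of (4), or two layers of (1). Adding the first local step and the final pooling and broadcast gives depths $m+1$ and $2m+1$.

For the lower bound, let $N=(2w+1)^m$ and $L=N+4m$. Take tables $x_1,\dots,x_m\in[0,2N]^{\mathcal J}$. On the path with nodes $1,\dots,mL+2N$, define $\xi_{tL+j}=x_{tj}$, and let $\xi_i=0$ for all other $i\ge0$. Node $i$ holds $1,i,\xi_i,\xi_{i-1}$ and a pointer $j$, initially $j_0=2N$. With $\mathbf W=0$ and two more channels, layer $t$ replaces a pointer $j\in\mathcal J$ by

$$\sum_i\Big[\sigma\big(\xi_i+2N(tL+j-i)\big)-\sigma\big(\xi_{i-1}+2N(tL+j-i)\big)\Big]=x_{tj}.$$

The output is $(j-N)/N$, clipped to $[0,1]$.

In fewer than $2m$ layers, no node hears from two tables along the path. The sum entering the VN in layer $\ell$ can therefore be written as $\sum_tU_t^\ell$, where $U_t^\ell$ depends continuously on $x_t$ and the VN states through time $\ell-2$. This uses the assumption on $\phi$.

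At stage $t<m$, suppose the earlier tables are fixed, the VN is settled through time $2t-2$, and the set of possible $x_t$ is essential over entry $j_{t-1}$. For each later table, settle $(U^{2t-1},U^{2t})$ by Lemma B.3, dividing its number of live entries by $2w+1$. Choose a live entry $j_t$ of table $t+1$, and fix $x_t$ with $x_{t,j_{t-1}}=j_t$. The VN is now settled through time $2t$.

At stage $m$, node 1 is settled through time $2m-1$, since it is too far from every table to hear from one along the path. The target can still equal either $1/N$ or 1, so the error is at least $1/3$. ∎
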